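\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\clo}{\underline c}
\newcommand{\chigh}{\overline c}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{Full Implementation with Transfers When Information About Other Agents Is Costly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study full implementation when each agent knows her own type and can covertly pay to learn the exact types of any set of other agents. There are at least three agents, finitely many types and a full-support prior, and the planner can use lotteries and transfers. If learning is free, only Maskin monotonic social choice functions are implementable. We show that if each additional type has a positive cost, however small, a social choice function is implementable exactly, in all pure and mixed equilibria, if and only if every prior-preserving relabeling of types that changes it produces a preference reversal. In particular, when no agent has two equally likely types, \emph{every} social choice function is fully implementable, whether or not it is incentive-compatible or monotonic. The mechanism uses large off-path transfers and, in general, an integer game. It is finite when values are private and distinct types have distinct preferences.
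\end{abstract}

\section{Introduction}

What a planner can achieve depends on what agents know about one another. Suppose she seeks \emph{full implementation}, so that every equilibrium of her mechanism must deliver a given social choice function (SCF). If agents know each other's types, the SCF must be Maskin monotonic \citep{maskin}. If they know only their own, it must be incentive-compatible and Bayesian monotonic \citep{jackson}. \citet{yan} shows that the planner can gain from something in between, because a noisy signal about other agents can give an agent a reason to expose an untruthful equilibrium. The signals in that paper are exogenous, free and of full support, and its conclusion suggests that sharper signals might repair failures of incentive compatibility too. Often, however, agents decide for themselves what to find out, and they do so out of the planner's sight. What can be fully implemented then?

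We answer this question for finite environments with at least three agents, a full-support prior, lotteries and unrestricted transfers. Each agent can covertly learn the exact types of any set of other agents. Our main finding is that if each additional type has a positive cost, the classical conditions disappear except for a restriction coming from symmetries of the prior. An SCF is fully implementable if and only if every permutation of each agent's own types that preserves the prior and changes the SCF creates a preference reversal in some state. For almost every prior there is no such permutation, and every SCF is fully implementable. Maskin monotonicity is thus necessary at zero cost and, for these priors, irrelevant at every positive cost. Implementation is exact and covers mixed equilibria. With private values and distinct preferences for distinct types, it is achieved by a finite mechanism with no integer game.

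As an example, suppose a buyer and a seller should trade at half the buyer's value. If the seller cannot learn the value, the buyer understates it. If the seller can learn it, the planner can fine the two for disagreeing, but they may then agree on the low value in every state. Now let a bystander place a small bet on the reported value at fair odds, for a smaller fee. Under truth-telling the bet loses money. When the report is always low it wins for sure, which breaks that equilibrium. If information were free, the bystander would look before betting and would break the truthful equilibrium as well. Any positive cost stops her from looking, provided the stake is smaller still. The planner can thus use large stakes to make some agents learn and small stakes to keep others ignorant.

The difficulty is that the planner does not control who learns what. An agent could buy extra information and coordinate on it, or two agents could coordinate on the wrong one's type. A finite mechanism also cannot dispose of mixed equilibria by denying agents a best response. Our mechanism assigns a monitor to each privately informed agent, and it lets agents bet on the types they are not supposed to know. We show that in every equilibrium the reported state is a deterministic function of the true state. The bets force this function to be onto, and hence a permutation. Because no agent buys information she does not need, the permutation must act on each agent's type separately.

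Section~\ref{sec:free} treats free information, Section~\ref{sec:example} develops the example, and Section~\ref{sec:main} gives the characterization. Section~\ref{sec:robust} characterizes what a planner can implement if she knows only bounds on the prior and the costs. It also treats other learning technologies and shows that, for generic priors and at least four agents, a mechanism with an integer game needs only off-path transfers proportional to the costs.

\paragraph{Related Literature} We take from \citet{yan} the idea that partial information about other agents is useful for eliminating equilibria. Several other ingredients are also borrowed. \citet{ps} observe that incentive constraints lose their force when no agent's information is exclusive. \citet{matsushima} uses side payments to eliminate deceptions that distort the distribution of reports. \citet{cksx}, building on \citet{am}, show that under complete information every Maskin monotonic SCF is implementable in mixed strategies by a finite mechanism with lotteries and off-path transfers. Our finite mechanism adapts their device of a self-report that is elicited only when there is a dispute. All these papers fix the information structure. The summation argument in Corollary~\ref{cor:rules} is similar to the one used for linked decisions by \citet{js}.

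Information acquisition in mechanisms is studied by \citet{bv}, \citet{gp} and \citet{lpyz}, among others. The closest paper is \citet{pei}, in which initially uninformed agents can pay to learn the state. They obtain robust \emph{partial} implementation of every SCF. They also show that finite mechanisms cannot fully implement a nonconstant SCF in their model if preferences are state-independent or costs are high. Our agents know their own types, which is why our finite mechanism works at every level of cost.

Finally, known ways around Maskin monotonicity include approximating the SCF \citep{am}, refining the solution concept \citep{mr}, and assuming a preference for honesty \citep{ds}. We keep exact implementation, unrefined equilibrium and costless messages.

\section{Model}\label{sec:model}

There are $n\geq3$ agents $I=\{1,\dots,n\}$ and a finite set of outcomes $A$. Agent $i$ privately knows her \emph{type} $\theta_i$, which lies in a finite set $\Theta_i$. The state $\theta\in\Theta=\prod_i\Theta_i$ is drawn from a full-support common prior $\mu$. An \emph{allocation} $x=(\ell,t)\in X=\Delta(A)\times\R^n$ consists of a lottery and transfers. It gives agent $i$ the utility
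\[U_i(x,\theta)=u_i(\ell,\theta)+t_i,\]
where $u_i:A\times\Theta\to\R$ is extended linearly to lotteries. An SCF is a map $F:\Theta\to X$, and $f(\theta)$ denotes the lottery in $F(\theta)$. There are no participation or budget constraints.

Values may be interdependent, and they may also be independent of the state. We say there are \emph{diverse private values} if each $u_i$ depends on the state only through $\theta_i$, and $u_i(\cdot,\theta_i)-u_i(\cdot,\theta_i')$ is nonconstant on $A$ whenever $\theta_i\ne\theta_i'$.

The planner commits to a mechanism $\Gamma=\langle M,h\rangle$ with countable message spaces $M_i$ and a bounded outcome function $h:M\to X$. Knowing her type, each agent $i$ chooses a set $J\subseteq I\setminus\{i\}$ to \emph{investigate}. She observes $\theta_J=(\theta_j)_{j\in J}$ and bears a cost $c_i(J)$, which is subtracted from her utility, with $c_i(\varnothing)=0$. Nobody else sees what she chose or learned. The agents then send messages simultaneously. Information is \emph{free} if every $c_i$ is zero. It is \emph{costly} if $c_i(J)<c_i(J')$ whenever $J\subsetneq J'$.

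A \emph{plan} for agent $i$ is a set $J$ together with a map $m:\Theta_J\to M_i$. A strategy gives each type a distribution over plans, and agents randomize independently. Messages are therefore independent across agents conditional on $\theta$. An \emph{equilibrium} is a Bayesian Nash equilibrium of this game.

\begin{defn}
A mechanism \textbf{fully implements} $F$ if it has an equilibrium and, in every equilibrium and every state $\theta$, the allocation is $F(\theta)$ with probability one.
\end{defn}

In particular, the only transfers made in equilibrium are those prescribed by $F$.

\section{Free information and Maskin monotonicity}\label{sec:free}

For $b\in A$ and states $\theta',\theta$, let
\[\Delta_i(b,\theta',\theta)=\big[u_i(b,\theta)-u_i(f(\theta'),\theta)\big]-\big[u_i(b,\theta')-u_i(f(\theta'),\theta')\big].\]
This is how much more agent $i$ would pay to replace $f(\theta')$ by $b$ in state $\theta$ than in state $\theta'$.

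\begin{defn}
The state $\theta'$ can be \textbf{challenged at} $\theta$ if $\Delta_i(b,\theta',\theta)>0$ for some $i$ and $b$. An SCF $F$ is \textbf{Maskin monotonic} if $\theta'$ can be challenged at $\theta$ whenever $F(\theta')\ne F(\theta)$.
\end{defn}

This is the usual preference reversal, written for quasi-linear utility. If $\theta'$ cannot be challenged at $\theta$, then averaging over outcomes gives
\begin{equation}\label{eq:norev}
U_i(x,\theta)-U_i(F(\theta'),\theta)\le U_i(x,\theta')-U_i(F(\theta'),\theta')\quad\text{for all $i$ and $x\in X$}.
\end{equation}
Maskin's argument carries over when agents can learn the state at no cost.

\begin{prop}\label{prop:free}
If information is free, every fully implementable SCF is Maskin monotonic.
\end{prop}

For instance, with free information and state-independent preferences, only constant SCFs are fully implementable. At the other extreme, if investigation is impossible, the revelation principle makes incentive compatibility necessary.

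\section{An illustrative example}\label{sec:example}

There is a seller (agent 1), a buyer (agent 2) and a bystander (agent 3). The outcomes are trade ($T$) and no trade ($N$). The buyer values trade at $\theta\in\{8,12\}$ and no trade at zero. The other two agents have one type each and care only about money. The SCF $F$ prescribes trade at the price $\theta/2$.

\begin{prop}
For any full-support prior, $F$ is not fully implementable if investigation is impossible or if information is free. It is fully implementable by a finite mechanism if information is costly.
\end{prop}

\begin{proof}
Without investigation, a buyer with value $12$ would imitate a buyer with value $8$. Next, $\Delta_2(N,8,12)=-4$ and every other $\Delta_i(b,8,12)$ is zero. So $8$ cannot be challenged at $12$, and Proposition~\ref{prop:free} applies. Finally, the only nontrivial permutation of types swaps the two values, and $12$ can be challenged at $8$ because $\Delta_2(N,12,8)=4$. The last claim thus follows from Theorem~\ref{thm:main} below.
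\end{proof}

To see the idea, suppose the seller and the buyer both report the value and are fined heavily for disagreeing. They can agree in four ways: truth-telling, always $8$, always $12$, and always lying. The bystander's bet exposes the second and third, since one value is then never reported. For the fourth, let the buyer pay a small fee to cancel delivery with probability $\varepsilon$ in return for $12\varepsilon$ when the report is $12$. She does so only if her true value is $8$.

With free information, the planner would need a preference reversal against each of the two lies. Here she needs one against only one of them. The bystander ensures that if $12$ is reported as $8$, then $8$ is also reported as $12$.

\section{A necessary and sufficient condition}\label{sec:main}

The example suggests that the only deceptions that matter are those which permute types without changing their distribution.

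\begin{defn}
A \textbf{relabeling} is a map $\alpha(\theta)=(\alpha_1(\theta_1),\dots,\alpha_n(\theta_n))$ in which each $\alpha_i$ is a permutation of $\Theta_i$. It \textbf{preserves} $\mu$ if $\mu(\alpha(\theta))=\mu(\theta)$ for all $\theta$. It is \textbf{challengeable} if $\alpha(\theta)$ can be challenged at $\theta$ for some $\theta$. An SCF $F$ is \textbf{relabeling monotonic} if every relabeling $\alpha$ that preserves $\mu$ and satisfies $F\circ\alpha\ne F$ is challengeable.
\end{defn}

\begin{lemma}\label{lem:nec}
Every fully implementable SCF is relabeling monotonic.
\end{lemma}

For the converse, suppose information is costly. Fix positive numbers $\delta,\clo,\chigh$ such that
\begin{equation}\label{eq:bounds}
\mu(\theta)\ge\delta,\qquad c_i(J')-c_i(J)\ge\clo,\qquad c_i(J')\le\chigh
\end{equation}
for all $\theta$, $i$ and $J\subsetneq J'$. We construct a mechanism in two versions. The \emph{general} version works for all preferences. The \emph{finite} version requires diverse private values.

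\paragraph{Monitors} Agent $i$ is asked to monitor a set $J_i^*$ of other agents. If every agent has at least two types, we use a \emph{cycle}: $J_i^*=\{i+1\}$, with indices modulo $n$. Otherwise we use a \emph{star}: number the agents so that agent 1 has one type, let $J_1^*$ consist of all agents with at least two types, and let $J_i^*=\varnothing$ for $i\neq1$.

Put $K_i=\{i\}\cup J_i^*$. Agent $i$'s \emph{block} $P_i(\theta)$ is the set of states that agree with $\theta$ on $K_i$, and $q_i(\theta)=\mu(\theta\mid P_i(\theta))\geq\delta$. Since $n\ge3$, every agent lies outside some $K_i$. Any two states that differ in one coordinate thus share a block, and so
\begin{equation}\label{eq:conn}
\text{a function on $\Theta$ that is constant on every block of every agent is constant.}
\end{equation}

\paragraph{Messages} Agent $i$ sends the following.
\begin{enumerate}
\item A \emph{report} $r_j\in\Theta_j$ for each $j\in J_i^*$. With the types of the agents who have only one, the reports form a state $r\in\Theta$.
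\item A \emph{statement} $s_i$. This is either a \emph{claim} $s_i\in\Theta_i$ or an \emph{objection}. An objection is a \emph{pass}, a \emph{bet} against a state $\theta'$, or a \emph{challenge} $(\theta',b)\in\Theta\times A$.
\item A \emph{confession} $z_i\in\Theta_i$.
\item In the general version only, a positive integer $k_i$.
\end{enumerate}
There is an \emph{alarm} if $s_j\ne r_j$ for some $j$. In particular, any objection raises an alarm.

\paragraph{Outcome function} Start from $F(r)$ and make all of the following adjustments.

\underline{Rule 1:} Agent $i$ pays $B$ if she makes a claim other than $r_i$. For each $j\in J_i^*$ with $s_j\ne r_j$, she receives $B$ if $r_j=z_j$ and pays $B$ otherwise.

\underline{Rule 2:} An agent $i$ who objects pays a fee $\varphi$. If she bets against $\theta'$, she receives
\[\varepsilon\big[q_i(\theta')\,\one\{r\in P_i(\theta')\}-\one\{r=\theta'\}\big].\]
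If she makes the challenge $(\theta',b)$ and $r=\theta'$, then weight $\varepsilon$ in the lottery is moved from $f(r)$ to $b$, and she pays $\varepsilon[u_i(b,\theta')-u_i(f(\theta'),\theta')]$.

\underline{Rule 3:} Suppose there is an alarm. In the general version, each agent $i$ pays $\eta/k_i$. In the finite version, for each $i$, weight $\eta$ is moved from $f(r)$ to $\ell_i(z_i)$, and $i$ receives $\eta H(\ell_i(z_i))$. Here $\ell_i(\theta_i)$ is the lottery proportional to $\exp u_i(\cdot,\theta_i)$, and $H$ is entropy.

\paragraph{Parameters} Let $D$ be the largest value of $|U_i(F(\theta'),\theta)-U_i(F(\theta''),\theta)|$, and set $B=D+2\chigh/\delta$. Choose $\gamma\in(0,\delta]$ no larger than any positive number of the form $q_i(\theta')-q_i(\theta)$ or $\delta\Delta_i(b,\theta',\theta)$. Set $\varphi=\varepsilon\gamma/2$, where $\varepsilon\in(0,1/(2n)]$ is so small that Rule 2 never changes any agent's utility by more than $\clo/6$ in total. Then choose $\eta\in(0,1/(2n)]$ so small that Rule 3 never changes any agent's utility by more than $\varphi/3$. The lottery is well defined. Since $\varphi\le\clo/6$, Rules 2 and 3 together change any agent's utility by at most $\clo/3$.

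\medskip
The next three lemmas hold in both versions and for every SCF.

\begin{lemma}\label{lem:truth}
It is an equilibrium for each agent $i$ to investigate $J_i^*$ and to report, claim and confess truthfully.
\end{lemma}

\begin{lemma}\label{lem:det}
For every equilibrium there is a map $\alpha:\Theta\to\Theta$ such that, in each state $\theta$:
\begin{enumerate}
\item[(i)] $r=\alpha(\theta)$ with probability one;
\item[(ii)] every claim that agent $i$ makes with positive probability equals $\alpha_i(\theta)$, the $i$th coordinate of $\alpha(\theta)$;
\item[(iii)] if some agent objects with probability one, then $\alpha(\theta)=\theta$.
\end{enumerate}
\end{lemma}

So far $\alpha_i$ may depend on every agent's type, since agents are free to investigate anyone. The central step rules this out.

\begin{lemma}\label{lem:rigid}
In every equilibrium, $\alpha$ is a relabeling and each agent $i$ investigates exactly $J_i^*$.
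\end{lemma}

The bets then force $\alpha$ to preserve $\mu$, and the challenges eliminate it if it is challengeable. This gives the main result.

\begin{theorem}\label{thm:main}
Suppose information is costly. Then $F$ is fully implementable if and only if it is relabeling monotonic. Under diverse private values, every such $F$ is fully implementable by a finite mechanism.
\end{theorem}

The condition does not involve the costs. Moreover, a relabeling that preserves $\mu$ preserves each of its marginals, which yields the following.

\begin{cor}\label{cor:generic}
Suppose information is costly and no agent has two equally likely types. Then every SCF is fully implementable, by a finite mechanism if there are diverse private values.
\end{cor}

The hypothesis holds for almost every prior, and also for almost every independent prior. It cannot simply be dropped. In the firm example of \citet{yan}, preferences are state-independent and the deception in which both analysts always lie preserves the prior, so the board's SCF is not relabeling monotonic.

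Some restriction on preferences is needed for finiteness. With state-independent preferences, any finite mechanism has an equilibrium in which nobody investigates and all types play the same mixed Nash equilibrium, as \citet{pei} observe in their model.

\section{Robustness}\label{sec:robust}

\paragraph{Unknown priors and costs} Lemma~\ref{lem:rigid} uses only bets against states that an agent knows will not be reported. Such bets require almost no knowledge of the prior.

\begin{theorem}\label{thm:priorfree}
Fix $\delta\in(0,1/|\Theta|]$, $\clo>0$ and $\chigh\ge(n-1)\clo$. There is a single mechanism that fully implements $F$ for all priors and costs satisfying \eqref{eq:bounds} if and only if every relabeling $\alpha$ with $F\circ\alpha\ne F$ is challengeable. Under diverse private values, the mechanism can be finite.
\end{theorem}

Many familiar rules pass this test. Call $W:A\times\Theta\to\R$ a \emph{monotone score} if $W(a,\theta)\ge W(a,\theta')$ whenever $u_i(a,\theta)-u_i(b,\theta)\ge u_i(a,\theta')-u_i(b,\theta')$ for all $i$ and $b$. When rankings are strict, the plurality, Borda and Copeland scores are monotone, although the rules that maximize them need not be Maskin monotonic.

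\begin{cor}\label{cor:rules}
The condition of Theorem~\ref{thm:priorfree} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $F$ prescribes no transfers, and $f(\theta)\in A$ maximizes a monotone score, with ties broken by a fixed order on $A$.
\item[(b)] There are diverse private values, $f(\theta)\in A$ maximizes $\sum_iu_i(\cdot,\theta_i)$, and the transfers prescribed by $F$ are arbitrary.
\end{enumerate}
\end{cor}

\paragraph{Other technologies and small transfers} Now suppose that each agent $i$ instead covertly chooses one signal from a finite menu $\Sigma_i$. A signal is a map $\sigma:\Theta_{-i}\to\Delta(\zeta_i)$ with $\zeta_i$ finite, and it need not have full support. Its cost lies in $[0,\chigh]$, where $\chigh>0$. Realizations are independent across agents given $\theta$. A signal \emph{reveals} $\theta_J$ if each realization is consistent with at most one value of $\theta_J$. Let $p$ be the smallest positive value of $\mu(\theta)\sigma(\theta_{-i})(\omega)$ over all agents, states, signals in the menus and realizations $\omega$.

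\begin{defn}
A \textbf{division of labor} is a family of sets $K_i\subseteq I$ with $i\in K_i$ such that:
\begin{enumerate}
\item[(i)] every agent belongs to at least two of $K_1,\dots,K_n$, but not to all of them;
\item[(ii)] among the signals in $\Sigma_i$ that reveal $\theta_{K_i\setminus\{i\}}$ there is a unique cheapest one, and its distribution depends only on $\theta_{K_i\setminus\{i\}}$.
\end{enumerate}
\end{defn}

\begin{theorem}\label{thm:tech}
Suppose there is a division of labor and no two states are equally likely. Then every SCF $F$ is fully implementable by a mechanism with an integer game. If every agent belongs to at least three of the sets $K_i$, the mechanism can be chosen so that each allocation it selects differs from one in the range of $F$ only by transfers of at most $3\chigh/p$ per agent.
\end{theorem}

For example, suppose $n\ge4$ and each agent can either learn nothing or pay to learn the whole state. Then $K_1=K_2=I$ and $K_j=\{j\}$ for $j\ge3$ is a division of labor. For the costly investigations of Section~\ref{sec:model} with $n\ge4$, we can take $K_i=\{i,i+1,i+2\}$. The off-path transfers then vanish together with the costs.

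\paragraph{Errors in investigation} Sequential mechanisms that circumvent Maskin monotonicity can fail under slight noise in agents' information \citep{afhkt}. Our finite mechanism remains approximately correct.

\begin{prop}\label{prop:noise}
Suppose a finite mechanism fully implements $F$ in the model of Section~\ref{sec:model}. For every $\xi>0$ there is $\xi'>0$ with the following property. If, in every state, each investigation of a set $J$ returns a wrong element of $\Theta_J$ with probability at most $\xi'$, then an equilibrium exists, and every equilibrium yields $F(\theta)$ with probability at least $1-\xi$ in every state $\theta$.
\end{prop}

\section{Conclusion}

A cost of learning about other agents lets the planner determine who learns what, even though she observes none of it. Informed agents make it unnecessary for the SCF to be incentive-compatible, and ignorant agents expose coordinated lies. With at least three agents, lotteries and transfers, the only remaining obstacle is a symmetry of the prior that no preference reversal can break. Our proofs rely on transfers and on independent randomization. We leave open what can be achieved without transfers, with two agents, or when agents share private correlating devices.

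\appendix
\section{Appendix: Omitted proofs}

\textbf{Proof of Proposition~\ref{prop:free}.}
\begin{proof}
Take an equilibrium of a mechanism that fully implements $F$. Every message sent with positive probability in a state is a best response conditional on that state. Otherwise the agent could investigate everyone for free and change her message in that state alone.

Suppose $\theta'$ cannot be challenged at $\theta$. Let every agent investigate everyone, use in state $\theta$ the message distribution she used in $\theta'$, and keep her old distribution in all other states. By \eqref{eq:norev}, no deviation is profitable in state $\theta$, so this is an equilibrium. It yields $F(\theta')$ in state $\theta$. Hence $F(\theta')=F(\theta)$.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:nec}.}
\begin{proof}
Let $e$ be an equilibrium of a mechanism that fully implements $F$. Let $\alpha$ be a relabeling that preserves $\mu$ and is not challengeable. Define a profile $e^\alpha$ in which type $\theta_i$ draws a plan $(J,m)$ as type $\alpha_i(\theta_i)$ does in $e$, and plays $(J,m\circ\alpha_J)$, where $\alpha_J=(\alpha_j)_{j\in J}$. Messages under $e^\alpha$ in state $\theta$ are distributed as under $e$ in state $\alpha(\theta)$. So $e^\alpha$ yields $F\circ\alpha$.

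Fix $\theta_i$. Let $V(J,m)$ be the payoff of type $\alpha_i(\theta_i)$ from $(J,m)$ against $e$, less her expected utility from $F$. Let $V^\alpha(J,m)$ be the payoff of type $\theta_i$ from $(J,m\circ\alpha_J)$ against $e^\alpha$, less her expected utility from $F\circ\alpha$. Every plan of type $\theta_i$ has this form. Since $\mu(\theta\mid\theta_i)=\mu(\alpha(\theta)\mid\alpha_i(\theta_i))$, inequality \eqref{eq:norev} with $\theta'=\alpha(\theta)$ gives $V^\alpha\le V$. The plans used in $e$ maximize $V$, and for them $V^\alpha=V=-c_i(J)$. They therefore maximize $V^\alpha$. Thus $e^\alpha$ is an equilibrium, and $F\circ\alpha=F$.
\end{proof}

The proofs for the mechanism of Section~\ref{sec:main} use two observations.

\medskip\noindent\emph{Observation 1.} In equilibrium, if agent $i$ sends a message with positive probability in state $\theta$, no other message raises her expected Rule 1 transfer in that state by $B$ or more. Otherwise she could investigate everyone and change her message in state $\theta$ alone. She would gain at least
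\[\delta(B-D-2\clo/3)-\chigh=\chigh-2\delta\clo/3>0.\]

\noindent\emph{Observation 2.} Let $C\subseteq\Theta$ be nonempty. Suppose that $r=\alpha(\theta)$ with probability one at each $\theta\in C$, and that $\alpha_i$ is constant on $C$. Define the \emph{value} on $C$ of an objection by agent $i$ to be $0$ for a pass, and
\begin{align*}
&\E\big[q_i(\theta')\one\{\alpha(\theta)\in P_i(\theta')\}-\one\{\alpha(\theta)=\theta'\}\mid\theta\in C\big]&&\text{for a bet against $\theta'$},\\
&\E\big[\one\{\alpha(\theta)=\theta'\}\,\Delta_i(b,\theta',\theta)\mid\theta\in C\big]&&\text{for a challenge $(\theta',b)$}.
\end{align*}
Suppose she replaces the claim $\alpha_i$ by an objection of value $v$, keeping her reports. This changes neither $r$, nor her own Rule 1 transfer, nor the effects of other agents' objections under Rule 2. Her expected utility given $C$ thus changes by $\varepsilon v-\varphi$, plus a Rule 3 term of absolute value at most $2\varphi/3$. Since $\varepsilon\gamma=2\varphi$, the objection is strictly better than the claim if $v\ge\gamma$, and strictly worse if $v\le0$.

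\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:truth}.}
\begin{proof}
Let the other agents behave as stated, and consider any plan $(J,m)$ of a type of agent $i$. Her Rule 1 transfer is at most $-B$ in a state where she makes a false report or claim, and zero in any other state. If she makes one in some state, her gain over truth-telling is at most $-\delta(B-D)+\clo/3+\chigh<0$.

Otherwise her reports are always true, so $J\supseteq J_i^*$. If the inclusion is strict, she spends at least $\clo$ more and gains at most $\clo/3$. If $J=J_i^*$, she learns exactly her block. With $\alpha$ the identity, every objection has value zero on a block, so objecting is unprofitable by Observation 2. If she makes the true claim there is no alarm, and her confession and integer have no effect.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:det}.}
\begin{proof}
\emph{General version.} If a plan meets an alarm with positive probability, raising all of its integers by one strictly improves it. So there is no alarm in equilibrium, and $s_j=r_j$ with probability one in each state. If $j$ has a monitor, then $s_j$ and $r_j$ are sent by different agents and are independent given $\theta$, so both are deterministic. If not, $r_j$ is constant. This proves (i) and (ii), and (iii) holds vacuously.

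\emph{Finite version.} We first establish two facts about a fixed state $\theta$.

(a) \emph{Suppose $j$ sends a message with positive probability in $\theta$, and an alarm has positive probability given $\theta$ and this message. Then the message has $z_j=\theta_j$.} The lottery $\ell_j(\theta_j)$ is the unique maximizer of $u_j(\ell,\theta_j)+H(\ell)$. By diverse private values, distinct types have distinct such lotteries. Now $z_j$ does not affect whether there is an alarm, and it affects $j$'s own utility only through Rule 3. Replacing all confessions in her plan by $\theta_j$ therefore never hurts her, and it strictly helps her whenever a false confession meets an alarm.

(b) \emph{If $z_j=\theta_j$ with probability one in $\theta$, then $r_j=\theta_j$ with probability one in $\theta$.} This is trivial if $j$ has one type. Otherwise, the expected Rule 1 transfer that $j$'s monitor receives on account of $j$ is $B\Pr(s_j\ne\theta_j\mid\theta)$ if she reports $\theta_j$. It is $-B\Pr(s_j\ne y\mid\theta)$ if she reports $y\ne\theta_j$. The difference is at least $B$, because $s_j$ cannot equal both $\theta_j$ and $y$. The rest of her Rule 1 transfer does not depend on $r_j$. So Observation 1 rules out the report $y$.

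Now suppose $r_j$ takes two values with positive probability in $\theta$. By independence, every message of $j$ has $s_j\ne r_j$ with positive probability. Then (a) and (b) give $r_j=\theta_j$ with probability one, a contradiction. This proves (i). Changing a claim other than $\alpha_i(\theta)$ to $\alpha_i(\theta)$ saves $B$, so Observation 1 gives (ii). If some agent objects with probability one, an alarm is certain. Then (a) and (b) apply to every agent, which gives (iii).
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:rigid}.}
\begin{proof}
\emph{Step 1: Each type buys exactly the information that her reports require.} Fix a type $\theta_i$, and regard her reports $(\alpha_j(\theta_i,\theta_{-i}))_{j\in J_i^*}$ as a function of $\theta_{-i}$. Let $E_i(\theta_i)$ be the set of $k\ne i$ such that changing $\theta_k$ alone sometimes changes this function. Since $\Theta_{-i}$ is a product, the function depends only on the coordinates in $E_i(\theta_i)$.

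By Lemma~\ref{lem:det}(i), every plan she uses has $J\supseteq E_i(\theta_i)$. If the inclusion were strict, she could investigate $E_i(\theta_i)$, make the same reports and always pass. This leaves $r$ unchanged, and by Lemma~\ref{lem:det}(ii) it leaves her Rule 1 transfer unchanged. It saves at least $\clo$ and loses at most $2\clo/3$. Hence every plan she uses has $J=E_i(\theta_i)$.

Call the set $C_i(\theta)$ of states that agree with $\theta$ on $\{i\}\cup E_i(\theta_i)$ a \emph{cell} of agent $i$. Each plan she uses sends one message throughout a cell, and that message is optimal conditional on the cell.

\emph{Step 2: $\alpha$ maps each cell into a block.} Agent $i$'s reports are constant on each of her cells $C$. Suppose $\alpha_i$ is not constant on $C$. By Lemma~\ref{lem:det}(ii), she then objects with probability one on $C$. By Lemma~\ref{lem:det}(iii), $\alpha$ is the identity on $C$, so $\alpha_i$ is constant there after all. Hence $\alpha(C_i(\theta))\subseteq P_i(\alpha(\theta))$, and Observation 2 applies to every cell. Combining it with Lemma~\ref{lem:det}(ii) and (iii), we obtain:
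\begin{equation}\label{eq:key}
\text{if $i$ has an objection of value at least $\gamma$ on her cell $C$, then $\alpha$ is the identity on $C$.}
\end{equation}

\emph{Step 3: $\alpha$ maps each cell onto a block.} Let $C=C_i(\theta)$, and suppose some $\theta'\in P_i(\alpha(\theta))$ is not in $\alpha(C)$. The bet against $\theta'$ has value $q_i(\theta')\ge\delta\ge\gamma$, so $\alpha$ is the identity on $C$ by \eqref{eq:key}. Thus $|C|=|\alpha(C)|$ is less than the common size of $i$'s blocks.

All cells of type $\theta_i$ have the same size, so none of them is mapped onto a block. By the same argument, $\alpha$ is the identity on all of them. Then $E_i(\theta_i)=J_i^*$, because each member of $J_i^*$ has at least two types. So $C$ is a block, which contradicts its size.

\emph{Step 4: $\alpha$ is a permutation of $\Theta$.} By Step 3, a block that meets $\alpha(\Theta)$ is contained in it. Applying \eqref{eq:conn} to the indicator of $\alpha(\Theta)$ shows that $\alpha$ is onto. Let $\beta=\alpha^{-1}$. It maps each block of $i$ onto a cell of $i$.

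\emph{Step 5: $\alpha$ is a relabeling.} In the star, $\alpha_1$ is constant, and $E_j(\theta_j)=\varnothing$ for $j\ne1$. By Step 2, each $\alpha_j$ then depends only on $\theta_j$. It is a permutation by Step 4.

Consider the cycle. Since $\theta_i$ is constant on each cell of $i$, the coordinate $\beta_i(r)$ depends only on $(r_i,r_{i+1})$. If $k\in E_i(\theta_i)$, then $\beta_k$ is constant on some block of $i$. If moreover $k\notin\{i-1,i+1\}$, then $r_k$ and $r_{k+1}$ vary freely on that block, so $\beta_k$ is constant on $\Theta$. This is impossible because $|\Theta_k|\ge2$. Hence $E_i(\theta_i)\subseteq\{i-1,i+1\}$. Cells and blocks have equal size, so $\prod_{k\in E_i(\theta_i)}|\Theta_k|=|\Theta_{i+1}|$. It follows that
\[E_i(\theta_i)=\{i+1\}\quad\text{or}\quad E_i(\theta_i)=\{i-1\}.\]

The second alternative cannot hold for every type of every agent. If it did, $\alpha_2$ would vary with $\theta_n$ by the definition of $E_1$. But Step 2, applied to agent 2, would make $\alpha_2$ a function of $(\theta_1,\theta_2)$ alone, and $n\ge3$.

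So $E_i(\theta_i)=\{i+1\}$ for some $i$ and $\theta_i$. For $y\in\Theta_{i+1}$, take the cell of this type on which $\theta_{i+1}=y$, and let $\rho(y)$ be the value of $\alpha_{i+1}$ on it. On the image of this cell, $\beta_{i+1}=y$ and $r_{i+2}$ varies freely. Hence $\beta_{i+1}(r)=y$ for every $r$ with $r_{i+1}=\rho(y)$. Therefore $\rho$ is injective, so it is a permutation of $\Theta_{i+1}$, and
\[\alpha_{i+1}(\theta)=\rho(\theta_{i+1})\quad\text{for all }\theta\in\Theta.\]
Next, suppose $E_{i+1}(y)=\{i\}$ for some $y$. Then $\beta_i$ is constant on a block of agent $i+1$ on which $r_{i+1}=\rho(y)$ and $r_i$ varies freely. So $\beta_i$ is constant on $\{r:r_{i+1}=\rho(y)\}$. This says that $\theta_i$ is constant on $\{\theta:\theta_{i+1}=y\}$, which is false. Hence $E_{i+1}(y)=\{i+2\}$ for all $y$. Repeating the argument around the cycle shows that $\alpha$ is a relabeling.

In both cases, the definition of $E_i$ now gives $E_i(\theta_i)=J_i^*$ for all $i$ and $\theta_i$.
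\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
\begin{proof}
Necessity is Lemma~\ref{lem:nec}. For sufficiency, use the finite version of the mechanism under diverse private values and the general version otherwise. An equilibrium exists by Lemma~\ref{lem:truth}.

Take any equilibrium. By Lemma~\ref{lem:rigid}, cells are blocks, and $\alpha$ maps $P_i(\theta)$ bijectively onto $P_i(\alpha(\theta))$. On $P_i(\theta)$, the bet against $\alpha(\theta)$ and the challenge $(\alpha(\theta),b)$ have the respective values
\[q_i(\alpha(\theta))-q_i(\theta)\qquad\text{and}\qquad q_i(\theta)\,\Delta_i(b,\alpha(\theta),\theta).\]
If either were positive, it would be at least $\gamma$. Then \eqref{eq:key} would give $\alpha(\theta)=\theta$, which makes both zero. So both are nonpositive for all $i$, $\theta$ and $b$. In particular, $\alpha$ is not challengeable.

Both $q_i\circ\alpha$ and $q_i$ sum to one over each block of $i$, so they are equal. Hence $\mu(\alpha(\theta))/\mu(\theta)$ is constant on every block. By \eqref{eq:conn} it is constant on $\Theta$, and so it equals one. Thus $\alpha$ preserves $\mu$, and relabeling monotonicity gives $F\circ\alpha=F$.

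Finally, passes have value zero, as do objections that name a state outside the reported block. So every objection has nonpositive value, and nobody objects by Observation 2. By Lemma~\ref{lem:det}(ii), there is no alarm. The allocation in state $\theta$ is therefore $F(\alpha(\theta))=F(\theta)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:priorfree}.}
\begin{proof}
The uniform prior and the costs $c_i(J)=\clo|J|$ satisfy \eqref{eq:bounds}, and every relabeling preserves the uniform prior. So necessity follows from Lemma~\ref{lem:nec}.

For sufficiency, replace $q_i(\theta')$ by $\delta$ in Rule 2. Require only that $\gamma\in(0,\delta]$ be no larger than any positive $\delta\Delta_i(b,\theta',\theta)$. The mechanism now depends on the prior and the costs only through $\delta,\clo,\chigh$. Fix any prior and costs satisfying \eqref{eq:bounds}.

The proofs of Lemmas~\ref{lem:truth}--\ref{lem:rigid} use two facts about bets. The first is that the bet in Step 3 of Lemma~\ref{lem:rigid} has value at least $\delta$, which remains true. The second is that bets have nonpositive value on blocks under truth-telling. This now holds under every relabeling, since the value is either zero or of the form $\delta-q_i(\theta)\le0$. So the three lemmas and \eqref{eq:key} continue to hold. As in the proof of Theorem~\ref{thm:main}, the relabeling $\alpha$ of any equilibrium is not challengeable and there is no alarm. By hypothesis $F\circ\alpha=F$.
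\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:rules}.}
\begin{proof}
In case (b), put $W(a,\theta)=|A|^{-1}\sum_i\sum_b[u_i(a,\theta_i)-u_i(b,\theta_i)]$. Then in both cases $f$ maximizes a monotone score $W$. Let $\alpha$ be a relabeling that is not challengeable. For every $\theta$,
\[W(f(\alpha(\theta)),\alpha(\theta))\le W(f(\alpha(\theta)),\theta)\le W(f(\theta),\theta).\]
The two outer terms have the same sum over $\theta$, so both inequalities are equalities.

In case (a), $f(\alpha(\theta))$ maximizes $W(\cdot,\theta)$, so its position in the tie-breaking order is no earlier than that of $f(\theta)$. These positions also have the same sum over $\theta$. Hence $F\circ\alpha=F$.

In case (b), the first equality says that $\sum_i\sum_b\Delta_i(b,\alpha(\theta),\theta)=0$. Every term is nonpositive, so every term is zero. Thus $u_i(\cdot,\theta_i)-u_i(\cdot,\alpha_i(\theta_i))$ is constant for every $i$ and $\theta_i$, and $\alpha$ is the identity.
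\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:tech}.}
\begin{proof}
Define $P_i$ and $q_i$ from the sets $K_i$ as before. Property \eqref{eq:conn} holds by part (i) of the definition. Choose $\clo\in(0,\chigh]$ so that, for each $i$, every other signal that reveals $\theta_{K_i\setminus\{i\}}$ costs at least $\clo$ more than the cheapest one. For a map $\alpha:\Theta\to\Theta$, let $\nu_\alpha$ be the distribution of $\alpha(\theta)$. Choose $\gamma\in(0,1]$ no larger than any of the finitely many positive numbers of the form $q_i(\theta')-\nu_\alpha(\theta'\mid P_i(\theta'))$, where $\nu_\alpha(P_i(\theta'))>0$. Set
\[B=D+2\chigh/p,\qquad\varepsilon=\clo/2,\qquad\varphi=\varepsilon\gamma/2,\qquad\eta=\varphi/2.\]

Agent $i$ reports a type for every member of $K_i$, may bet against one state, and names a positive integer $k_i$. Let $r_j$ be the most frequent report about $j$, with ties broken by a fixed order. The allocation is $F(r)$ with the following additional transfers. If two reports about the same agent conflict, everyone pays $B$. Bets are settled as in Rule 2, including the fee. If there is a conflict or a bet, each agent $i$ pays $\eta/k_i$.

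Suppose each agent buys her cheapest revealing signal, reports truthfully and does not bet. A plan that sometimes misreports does so with probability at least $p$, and each misreport causes a conflict. Its gain is at most $-p(B-D)+\varepsilon+\chigh<0$. A plan that never misreports uses a revealing signal. Any such signal other than the cheapest costs at least $\clo>\varepsilon$ more. With the cheapest one, every bet is fair and costs a fee. So this profile is an equilibrium.

In any equilibrium there are no conflicts and no bets, since otherwise some agent would gain by raising her integers. The reports about each agent are independent given $\theta$, there are at least two of them, and they agree. So they are deterministic, and $r=\alpha(\theta)$ for some map $\alpha$.

Fix a block $P$ of agent $i$ with $\nu_\alpha(P)>0$, and fix $\theta'\in P$. The event $r\in P$ is the event that $i$'s own reports describe $P$. Condition on any type, plan and signal realization of positive probability at which they do. Betting against $\theta'$ would gain her at least $\varepsilon[q_i(\theta')-\pi]-\varphi-\eta$, where $\pi$ is her conditional probability that $r=\theta'$. She does not bet, so $q_i(\theta')-\pi<\gamma$. Averaging gives $q_i(\theta')-\nu_\alpha(\theta'\mid P)<\gamma$, and so this difference is nonpositive by the choice of $\gamma$.

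Summing over $\theta'\in P$ gives $\nu_\alpha(\cdot\mid P)=\mu(\cdot\mid P)$. Hence $\nu_\alpha/\mu$ is constant on every block, including those on which $\nu_\alpha$ vanishes. By \eqref{eq:conn}, $\nu_\alpha=\mu$. Thus $\alpha$ is onto, and it is a permutation with $\mu(\alpha(\theta))=\mu(\theta)$. No two states are equally likely, so $\alpha$ is the identity.

If every agent belongs to at least three sets, a lone deviator from truth-telling cannot change $r$. The proof then works with $B=2\chigh/p$. The additional transfers are at most $B+\varepsilon+\varphi+\eta\le3\chigh/p$ in absolute value.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:noise}.}
\begin{proof}
The game with errors has the same finite set of plans as the original game, so it has an equilibrium. As the error probability tends to zero, payoffs and state-by-state distributions of allocations converge to those of the original game, uniformly over strategy profiles. Suppose the claim fails for some $\xi$. Then there is a sequence of games with vanishing errors, each with an equilibrium that misses $F(\theta)$ with probability above $\xi$ in some state $\theta$. Along a subsequence, the state is the same and the equilibria converge. The limit is an equilibrium of the original game that misses $F(\theta)$ with probability at least $\xi$, a contradiction.
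\end{proof}

\end{document}
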